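\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\CL}{\mathrm{CL}}
\newcommand{\SCL}{\mathrm{SCL}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\RTL}{\mathrm{RTL}}
\newcommand{\LSTM}{\mathrm{LSTM}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opadd}{\mathsf{add}}
\newcommand{\opclear}{\mathsf{clear}}
\DeclareMathOperator{\sgn}{sgn}

\title{LSTMs as Counter Automata: An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{merrill2019} placed the languages that LSTMs accept in the limit of large weights between the simplified counter languages and the real-time log-space languages. We close this gap. If forget gates saturate to $0$ or $1$, as that analysis assumes, standard LSTMs accept exactly the languages of real-time counter machines with resets. The upper bound holds for arbitrary real weights and any number of layers. The lower bound needs one layer and weights in $\{0,\pm1,\pm2\}$. The main step is a theorem about automata: testing linear inequalities among resettable counters adds no power, even in real time. It follows that the log-space bound is strict, and that LSTMs without forget gates accept exactly the classical reset-free counter languages. We also show that, without the assumption on forget gates, even the log-space bound fails.
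\end{abstract}

\section{Introduction}

Recurrent neural networks have long served as models of language, and the long short-term memory network (LSTM) is among the most widely used \citep{hochreiter1997}. Its state is a vector of real numbers, which makes it hard to say what patterns it can recognize. Matching the architecture with a class of automata would answer this question, and would let results about those automata be read as results about the network.

Counter machines are the natural candidate. \citet{weiss2018} show that an LSTM can simulate a \emph{simplified} counter machine, whose counter updates depend on the input symbol alone. \citet{merrill2019} formalizes acceptance in the limit of large weights and bounds the LSTM from above. Together these results give
\begin{equation} \label{eq:old}
\SCL \subseteq L(\LSTM) \subseteq \RTL ,
\end{equation}
where $\SCL$ is the class of simplified counter languages and $\RTL$ the class of real-time log-space languages.\footnote{\citet{merrill2019} writes $\CL$ for the log-space class. We follow \citet{merrill2020} in reserving $\CL$ for the counter languages.}

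Between these two classes lies $\CL$, the class accepted by general real-time counter machines with resets. An early version of \citet{merrill2019} stated its upper bound in terms of counter languages, but a revision replaced these by $\RTL$ and noted that the original claim depends on the choice of definition. \citet{merrill2020} defines $\CL$ and proves that comparing a single counter with a constant adds nothing to it, while pointing out that this falls short of showing $L(\LSTM)\subseteq\CL$. Later work separates the LSTM from weighted automata \citep{hierarchy2020}, and relates counter machines and logarithmic space to recurrent networks built from ReLU layers \citep{merrill2026}. To our knowledge, neither inclusion between $L(\LSTM)$ and $\CL$ has been proved.

Each inclusion faces an obstacle. An LSTM gate thresholds a weighted combination of all the cells, so it can compare unbounded counts that were reset at different times. A counter machine sees only which counters are zero. Conversely, a counter machine may act on any Boolean function of its zero tests, whereas a gate computes a single linear threshold.

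This paper proves that
\[
L(\LSTM)=\CL .
\]
After fixing the model (Section~\ref{sec:model}), we show that real-time counter machines with resets can test linear inequalities (Section~\ref{sec:counters}). We then prove the characterization and show that both inclusions in \eqref{eq:old} are strict (Section~\ref{sec:lstm}). Section~\ref{sec:variants} determines the effect of depth, peepholes and forget gates. Section~\ref{sec:limits} shows that our conditions on the weights cannot be dropped. Longer proofs are given in full in the appendices.

\section{Introducing the Saturated LSTM} \label{sec:model}

A network reads a string $x_1\cdots x_n$ over a finite alphabet as a sequence of one-hot vectors $\bv x_1,\dots,\bv x_n$.

\begin{definition}[LSTM acceptor]
Let $g$ be $\tanh$ or the identity. Starting from $\bv h_0=\bv c_0=\bv 0$, an LSTM layer computes
\begin{align*}
\bv f_t &= \sigma(\bv W^f \bv x_t + \bv U^f \bv h_{t-1} + \bv b^f), &
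\tilde{\bv c}_t &= \tanh(\bv W^c \bv x_t + \bv U^c \bv h_{t-1} + \bv b^c),\\
\bv i_t &= \sigma(\bv W^i \bv x_t + \bv U^i \bv h_{t-1} + \bv b^i), &
\bv c_t &= \bv f_t\odot \bv c_{t-1} + \bv i_t\odot\tilde{\bv c}_t,\\
\bv o_t &= \sigma(\bv W^o \bv x_t + \bv U^o \bv h_{t-1} + \bv b^o), &
\bv h_t &= \bv o_t\odot g(\bv c_t).
\end{align*}
The acceptor outputs $p^\theta(x)=\sigma(\bv w\cdot\bv h_n+b)$, where the real vector $\theta$ collects all weights and biases. The \emph{standard} LSTM has $g=\tanh$.
\end{definition}

We refer to the entries of $\bv f_t,\bv i_t,\bv o_t,\tilde{\bv c}_t$ as \emph{gates}, and to the affine expressions inside them as \emph{preactivations}.

Our upper bound also covers \emph{extended} LSTMs, which allow three additions. Layers may be stacked, each reading the output $\bv h_t$ of the layer below in place of $\bv x_t$. A layer may have peepholes, which add a linear function of $\bv c_{t-1}$ to the preactivations of $\bv f_t$ and $\bv i_t$, and a linear function of $\bv c_t$ to those of $\bv o_t$. Finally, a feedforward decoder with $\sigma$ or $\tanh$ units may come between $\bv h_n$ and the output unit.

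\begin{definition}[Asymptotic acceptance; \citealp{merrill2019}]
A network with parameters $\theta$ \emph{accepts} $L$ if $\lim_{N\to\infty}p^{N\theta}(x)$ equals $1$ for every $x\in L$ and $0$ for every $x\notin L$.
\end{definition}

The limit is computed by the \emph{saturated} network (Lemma~\ref{lem:limit}). In every gate, decoder unit and output unit, this network replaces $\sigma(a)$ by $(1+\sgn a)/2$ and $\tanh(a)$ by $\sgn a$, where $\sgn 0=0$. It leaves $g$ unchanged, since no parameter scales the argument of $g$. A preactivation of exactly $0$ is a \emph{tie}, and it gives a sigmoid gate the value $1/2$.

\begin{definition}[Admissible network] \label{def:admissible}
An LSTM, possibly extended, is \emph{admissible} if:
\begin{enumerate}
\item on every input, its saturated forget gates take values in $\{0,1\}$;
\item every weight on an unsquashed cell, meaning a peephole weight or a weight on the output of a layer with $g$ the identity, is rational.
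\end{enumerate}
$L(\LSTM)$ is the class of languages accepted by admissible LSTM acceptors.
\end{definition}

The first condition is weaker than the premise used in the proof of Theorem~3.3 of \citet{merrill2019}, where every gate takes one of its two extreme values. The second condition is vacuous for the standard LSTM, whose weights may be arbitrary reals.

As an illustration, take two cells $c_1,c_2$ with open output gates. The preactivation $\tanh c_1-\tanh c_2$ has the sign of $c_1-c_2$. Thus even a standard saturated LSTM can compare two counts, however large they are.

\section{Counter Machines} \label{sec:counters}

\subsection{Machines and Programs}

\begin{definition}[Counter machine]
A counter machine has a finite state set $Q$, a start state $q_0$, accepting states $F\subseteq Q$, and $k$ nonnegative counters, initially $0$. Let $\bv z\in\{0,1\}^k$ indicate which counters are positive. On reading $a$ in state $q$, the machine moves to state $\delta(q,a,\bv z)$ and applies the updates
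\[
u(q,a,\bv z)\in\{+1,\,-1,\,+0,\,\times 0\}^k .
\]
It never decrements a zero counter, and it accepts if it ends in $F$. We write $\CL$ for the resulting class of languages, and $\CL_0$ for the class obtained without the reset $\times0$.
\end{definition}

The class $\CL_0$ is that of \citet{fischer1968}. Constructions are easier to describe if several instructions are allowed per symbol.

\begin{definition}[Counter program]
A counter program has a deterministic finite control and finitely many integer counters, initially $0$. On each symbol it executes a bounded number of instructions. An instruction adds $\pm1$ to a counter, resets a counter, or branches on the sign of a counter. The final control state decides acceptance.
\end{definition}

Counter programs accept exactly $\CL$, and reset-free programs accept exactly $\CL_0$ (Lemma~\ref{lem:slow}). The general counter machine of \citet{merrill2020} includes our machines and is simulated directly by our programs, so it defines the same class $\CL$.

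\subsection{Affine Tests}

An \emph{affine test} branches on the sign of $a_0+a_1c_1+\dots+a_kc_k$, where the $c_j$ are counters and the $a_j$ are fixed integers. Without resets such a test is easy to simulate, since one more counter can hold the sum. With resets this fails: resetting $c_j$ changes the sum by an unbounded amount, and the next test may come immediately. Nevertheless, the simulation is possible.

\begin{theorem}[Elimination of affine tests] \label{thm:affine}
A counter program with affine tests accepts a language in $\CL$. If it has no resets, the language is in $\CL_0$.
\end{theorem}

The proof uses a data structure that we call a \emph{nested sum of height $k$}. It holds integers $v_1,\dots,v_k$, initially $0$. The operation $\opadd(i,d)$ adds $d=\pm1$ to $v_i$, the operation $\opclear(i)$ sets all of $v_i,\dots,v_k$ to $0$, and a query returns $\sgn(v_1+\dots+v_k)$.

Lemma~\ref{lem:nested} implements each of these with a bounded number of counter instructions. The idea is that if the total is $s$ just after a clear, it takes at least $|s|$ additions to change its sign. That is enough time to rebuild the total in a single counter.

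\begin{proof}[Proof of Theorem~\ref{thm:affine}]
By adding a counter that is set to $1$ at the beginning of the first step, we may assume $a_0=0$ in every test. The program contains finitely many tests, and we treat each form $\sum_{j=1}^k a_jc_j$ separately.

Keep one nested sum of height $k$ for each permutation $\pi$ of $\{1,\dots,k\}$. When the program adds $d$ to $c_{\pi(i)}$, add $a_{\pi(i)}d$ to entry $i$ of the sum for $\pi$, in unit steps. When it resets $c_{\pi(i)}$, apply $\opclear(i)$ to that sum.

The control also keeps a list $\pi^*$ of the counters, and moves a counter to the end whenever it is reset. The list is therefore sorted by time of latest reset, with counters that were never reset at the front.

At any moment, consider the nested sum indexed by the current list $\pi^*$. Its entry $i$ was last cleared at the latest reset of any of $c_{\pi^*(1)},\dots,c_{\pi^*(i)}$. By the ordering, this is the latest reset of $c_{\pi^*(i)}$; if that counter was never reset, the entry was never cleared. Hence the entry equals $a_{\pi^*(i)}c_{\pi^*(i)}$ for every $i$, and a query to this nested sum answers the test.

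We obtain an ordinary counter program, to which Lemma~\ref{lem:slow} applies. It uses resets only if the original program does.
\end{proof}

The list $\pi^*$ is a latest appearance record \citep{gurevich1982}, and passing from independent to nested resets is familiar from the theory of boundedness \citep{bojanczyk2006}. Spreading a copy over later operations is the technique behind real-time queues \citep{hood1981}.

\section{Long Short-Term Memory Networks} \label{sec:lstm}

\subsection{Upper Bound}

A gate of the standard LSTM does not perform an affine test. It thresholds a real combination of values of $\tanh$, whose leading terms may cancel. We show that finitely many affine tests still determine the outcome.

Call a function on $\Z^k$ \emph{testable} if its value is determined by the signs of finitely many affine forms with integer coefficients. Testability is preserved by substituting integer affine forms for the variables, and by definition through finitely many testable cases.

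\begin{lemma}[Gate signs] \label{lem:gate}
For all real $b,u_1,\dots,u_k$ and rational $v_1,\dots,v_k$, the following function of $\bv n\in\Z^k$ is testable:
\begin{equation} \label{eq:gate}
\sgn\Big(b+\sum_{j=1}^k u_j\tanh(n_j/2)+\sum_{j=1}^k v_jn_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first show, by induction on $r$, that $\bv m\mapsto\sgn\sum_{i=1}^r a_ie^{m_i}$ is testable for all reals $a_1,\dots,a_r$. For $r\le1$ the function is constant. For larger $r$ we may assume that no $a_i$ is zero. Choose an integer $D\geq1$ with
\[
e^{-D}\sum_i|a_i|<\min_i|a_i| .
\]
If the $m_i$ are pairwise at distance at least $D$, the term with the largest $m_i$ outweighs all the others together and determines the sign. Otherwise $m_j=m_i+d$ for some $i\neq j$ and $|d|<D$. Those two terms then merge into $(a_i+a_je^d)e^{m_i}$, and the induction hypothesis applies. There are finitely many cases. The signs of the forms $m_j-m_i-d$ with $|d|\le D$ identify a case that applies, as well as the largest $m_i$.

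Next suppose that all $v_j$ are $0$. We have $\tanh(n/2)=(e^n-1)/(e^n+1)$. Multiplying the argument of \eqref{eq:gate} by the positive number $\prod_j(e^{n_j}+1)$ gives
\[
\sum_{S\subseteq\{1,\dots,k\}}a_S\exp\Big(\sum_{j\in S}n_j\Big)
\]
for certain real constants $a_S$. The sign of this sum is testable by the first step.

In general, let $M>0$ be a common denominator of the $v_j$, and let $\ell=M\sum_jv_jn_j$, an integer linear form. If $|\ell|>M(|b|+\sum_j|u_j|)$, then \eqref{eq:gate} equals $\sgn\ell$. Otherwise $\ell$ has one of finitely many values. For each of them we absorb $\ell/M$ into $b$ and use the second step.
\end{proof}

Splitting on the gaps between exponents is a standard device in the logic of powers \citep[cf.][]{dries1985}.

\begin{theorem}[LSTM upper bound] \label{thm:upper}
Every language accepted by an admissible extended LSTM is in $\CL$.
\end{theorem}

\begin{proof}
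By Lemma~\ref{lem:limit} and Theorem~\ref{thm:affine}, it suffices to simulate the saturated network by a counter program with affine tests. Each cell is updated by $c\leftarrow fc+i\tilde c$, where $f\in\{0,1\}$ and $2i\tilde c\in\{0,\pm1,\pm2\}$. We store the integer $n=2c$ in a counter. Once the gates are known, the update takes at most one reset and two unit additions. The control stores the latest value of every gate.

On reading a symbol, the program processes the layers from the bottom up. When it reaches a layer, the counters hold the cells of the lower layers at time $t$ and the cells of this layer at time $t-1$. Fix the symbol and the stored output gates. The sign of each preactivation of $\bv f_t$, $\bv i_t$ and $\tilde{\bv c}_t$ then has the form \eqref{eq:gate}, with the $v_j$ rational by admissibility. By Lemma~\ref{lem:gate}, boundedly many affine tests determine these gates. The same holds for $\bv o_t$, after we substitute $\bv f_t\odot\bv c_{t-1}+\bv i_t\odot\tilde{\bv c}_t$ for $\bv c_t$ in any peephole term. The program then updates the counters of the layer.

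After the top layer, the program evaluates the first layer of the decoder in the same way, or the output unit if there is no decoder. These finitely many signs determine the output, which is stored in the control. The start state holds the output for the empty string.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}[LSTM lower bound] \label{thm:lower}
For either choice of $g$, every language in $\CL$ is accepted by a one-layer LSTM with all parameters in $\{0,\pm1,\pm2\}$. Every preactivation of the saturated network has absolute value greater than $1/2$.
\end{theorem}

A single layer can turn a counter into a Boolean flag, select a transition from the flags, and apply that transition to the counters, but each of these takes a time step. We therefore first convert the machine into one that touches its counters only at every third step, and runs on finite state in between. Appendix~\ref{app:lstm} gives the construction.

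\subsection{LSTM Complexity Hierarchy}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine into our main result.

\begin{theorem}[LSTM characterization] \label{thm:main}
For either choice of $g$,
\[
L(\LSTM)=\CL .
\]
\end{theorem}

\citet{merrill2020} defines saturation so that a tie counts as a negative preactivation. The theorem holds for that model too, with the same proofs, and the first admissibility condition is then automatic.

We now compare the theorem with the log-space bound. The class $\RTL$ can be read broadly, as one-pass computation with $O(\log n)$ bits of state, or narrowly, as real-time Turing computation on $O(\log n)$ work cells. The next result holds under both readings.

\begin{theorem}[Strictness of the log-space bound] \label{thm:strict}
$L(\LSTM)\subsetneq\RTL$.
\end{theorem}

\begin{proof}
\citet{vitanyi1985} proves that a counter machine with assignments $c_i\leftarrow c_j$ can be simulated in real time and logarithmic space on one work tape. A reset is an assignment from a counter that stays at $0$, so $\CL\subseteq\RTL$.

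Fix a one-tape machine that counts upward in binary forever. Let $s(n)=\Theta(\log n)$ be the number of cells it visits in $n$ steps, and put
\[
P=\{\,0^n\#w\#w^R : w\in\{a,b\}^*,\ |w|\le s(n)\,\}.
\]
A real-time Turing machine can run the binary counter while reading the zeros, marking one cell of a second tape for each cell the counter visits. It writes $w$ over the marked cells, rejecting if $w$ does not fit, and then reverses direction to check $w^R$. Thus $P\in\RTL$.

Suppose a machine with $k$ counters accepts $P$. Given $m$, choose $n$ with $s(n)\ge m$. The $2^m$ prefixes $0^n\#w$ with $|w|=m$ are pairwise distinguished by suffixes of length $m+1$. A counter holding at least $m+1$ tests positive throughout such a suffix until it is reset. So the verdicts on these suffixes depend only on the state and on the counter values truncated at $m+1$. This gives $2^m\le|Q|(m+2)^k$, which is false for large $m$. Hence $P\notin\CL=L(\LSTM)$.
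\end{proof}

\citet[Theorem~1]{merrill2020} shows that $\SCL\subsetneq\CL$, and $a^nb^n$ separates $\SCL$ from the regular languages $\RL$. The hierarchy \eqref{eq:old} therefore becomes
\[
\RL\subsetneq\SCL\subsetneq L(\LSTM)=\CL\subsetneq\RTL .
\]

\section{Architectural Variants} \label{sec:variants}

The upper bound covers a much larger family of networks than the lower bound uses, so all the intermediate families coincide.

\begin{corollary}[One layer suffices]
Every language accepted by an admissible extended LSTM is accepted by a standard one-layer LSTM with parameters in $\{0,\pm1,\pm2\}$.
\end{corollary}

This contrasts with the saturated quasi-recurrent network, for which a second layer or a deeper decoder does add power \citep{hierarchy2020}.

One component that does matter is the forget gate. It was absent from the original LSTM and was added by \citet{gers2000}. It corresponds exactly to the reset instruction.

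\begin{theorem}[LSTM without forget gates]
Admissible LSTMs with $\bv f_t$ fixed to $\bv 1$, whether extended or not, accept exactly $\CL_0$. This is a proper subclass of $L(\LSTM)$.
\end{theorem}

\begin{proof}
For such a network, the program in Theorem~\ref{thm:upper} has no resets, so Theorem~\ref{thm:affine} places its language in $\CL_0$. Conversely, on a reset-free machine, the construction in Appendix~\ref{app:lstm} gives every forget gate the constant preactivation $1$. Removing these gates leaves the saturated network unchanged. Finally, $\CL_0\neq\CL$ by Lemma~\ref{lem:reset}.
\end{proof}

The characterization also describes typical parameter values.

\begin{corollary}[Generic weights]
At every width, the standard LSTM accepts a language in $\CL$ for Lebesgue-almost every $\theta$. Every language in $\CL$ is accepted, at some width, on a nonempty open set of parameters.
\end{corollary}

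\begin{proof}
Whatever $\theta$ is, the saturated cells are dyadic rationals. The vectors $\bv h_t$ therefore lie in a countable set that does not depend on $\theta$. Each preactivation has a bias term, so a tie in a gate or in the output confines $\theta$ to one of countably many hyperplanes. Outside this null set, the network is admissible and accepts some language, and Theorem~\ref{thm:upper} applies.

For the second claim, take the network of Theorem~\ref{thm:lower}. All entries of $\bv x_t$ and $\bv h_t$ lie in $[-1,1]$, and all preactivations exceed $1/2$ in absolute value. By induction on $t$, a small enough change in $\theta$ alters no sign on any input.
\end{proof}

\section{Inadmissible Weights} \label{sec:limits}

Neither condition in Definition~\ref{def:admissible} can be dropped. The first is needed already for the log-space bound.

\begin{theorem}[Forget-gate ties]
For either choice of $g$, there is an LSTM with three cells and integer parameters whose language requires $n$ bits of state after $n$ symbols.
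\end{theorem}

\begin{proof}
The alphabet is $\{a,b,a',b'\}$, and all output gates have preactivation $1$. Cell~1 has forget and input preactivations $0$ and $1$ on unprimed symbols, and $1$ and $-1$ on primed symbols. The preactivation of its $\tilde c$ is $1$ on $a$ and $-1$ otherwise. It thus computes $c\leftarrow c/2+1$ on $a$ and $c\leftarrow c/2-1$ on $b$, and it ignores primed symbols. Its value after $u\in\{a,b\}^n$ is $\nu(u)=\sum_{i=1}^n\pm2^{i-n}$, with signs given by the letters of $u$. These $2^n$ values are distinct. Cell~2 is the same with primed and unprimed symbols exchanged.

Cell~3 has forget preactivation $-1$ and input preactivation $1$, and its $\tilde c$ has preactivation $[\bv h_{t-1}]_1-[\bv h_{t-1}]_2$. The output preactivation is $2h_3-1$, where $h_3$ is the final output of cell~3. It is never $0$, so the network accepts some language.

Let $v'$ be the primed copy of $v\in\{a,b\}^n$. Since $g$ is strictly increasing and $g(1)>1/2$, the string $uv'a$ is accepted exactly when $\nu(u)>\nu(v)$. In that case $vv'a$ is rejected. So any two strings in $\{a,b\}^n$ are distinguished by some suffix.
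\end{proof}

Storing a string in the digits of a fraction is the device of \citet{siegelmann1992}. The example shows that saturation alone does not rule it out.

\begin{theorem}[Irrational weights]
With $g$ the identity and real weights, LSTMs with two cells and no ties accept uncountably many languages. In particular, some of these languages are undecidable.
\end{theorem}

\begin{proof}
Let $c_1$ count the $a$'s and $c_2$ the $b$'s. For irrational $\gamma>0$, use the output preactivation $c_1-\gamma c_2-1/2$, which is never $0$. If $\gamma<\gamma'$ and $c_2$ is large, some integer $c_1$ lies strictly between $\gamma c_2+1/2$ and $\gamma'c_2+1/2$. Different values of $\gamma$ thus give different languages.
\end{proof}

\section{Conclusion}

We have shown that admissible saturated LSTMs and real-time counter machines with resets accept the same languages. Comparisons between cells, real weights on squashed cells, and additional layers do not enlarge this class, while removing the forget gate shrinks it. The characterization also exposes limits that a memory bound misses: these networks cannot check the reversal of a logarithmically short substring, although they have enough bits to store it.

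Our results concern expressiveness in the limit of large weights, and we make no claim about trained networks. The simulations are also large, since one affine test on $k$ counters uses $k!$ nested sums. Finding their optimal size, and characterizing LSTMs with forget-gate ties, remain open.

\begin{thebibliography}{99}

\bibitem[Boja\'nczyk and Colcombet(2006)]{bojanczyk2006}
Miko{\l}aj Boja\'nczyk and Thomas Colcombet. 2006. Bounds in $\omega$-regularity. In \emph{Proceedings of LICS}.

\bibitem[van den Dries(1985)]{dries1985}
Lou van den Dries. 1985. The field of reals with a predicate for the powers of two. \emph{Manuscripta Mathematica}, 54:187--195.

\bibitem[Fischer et~al.(1968)]{fischer1968}
Patrick C. Fischer, Albert R. Meyer, and Arnold L. Rosenberg. 1968. Counter machines and counter languages. \emph{Mathematical Systems Theory}, 2(3):265--283.

\bibitem[Gers et~al.(2000)]{gers2000}
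Felix A. Gers, J\"urgen Schmidhuber, and Fred Cummins. 2000. Learning to forget: Continual prediction with LSTM. \emph{Neural Computation}, 12(10):2451--2471.

\bibitem[Gurevich and Harrington(1982)]{gurevich1982}
Yuri Gurevich and Leo Harrington. 1982. Trees, automata, and games. In \emph{Proceedings of STOC}.

\bibitem[Hochreiter and Schmidhuber(1997)]{hochreiter1997}
Sepp Hochreiter and J\"urgen Schmidhuber. 1997. Long short-term memory. \emph{Neural Computation}, 9(8):1735--1780.

\bibitem[Hood and Melville(1981)]{hood1981}
Robert Hood and Robert Melville. 1981. Real-time queue operations in pure LISP. \emph{Information Processing Letters}, 13(2):50--54.

\bibitem[Merrill(2019)]{merrill2019}
William Merrill. 2019. Sequential neural networks as automata. In \emph{Proceedings of the Workshop on Deep Learning and Formal Languages: Building Bridges}, pages 1--13. Revised version: arXiv:1906.01615.

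\bibitem[Merrill(2020)]{merrill2020}
William Merrill. 2020. On the linguistic capacity of real-time counter automata. arXiv:2004.06866.

\bibitem[Merrill et~al.(2020)]{hierarchy2020}
William Merrill, Gail Weiss, Yoav Goldberg, Roy Schwartz, Noah A. Smith, and Eran Yahav. 2020. A formal hierarchy of RNN architectures. In \emph{Proceedings of ACL}. arXiv:2004.08500.

\bibitem[Merrill et~al.(2026)]{merrill2026}
William Merrill, Hongjian Jiang, Yanhong Li, Anthony Lin, and Ashish Sabharwal. 2026. Why are linear RNNs more parallelizable? arXiv:2603.03612.

\bibitem[Siegelmann and Sontag(1992)]{siegelmann1992}
Hava T. Siegelmann and Eduardo D. Sontag. 1992. On the computational power of neural nets. In \emph{Proceedings of COLT}.

\bibitem[Vit\'anyi(1985)]{vitanyi1985}
Paul M. B. Vit\'anyi. 1985. An optimal simulation of counter machines: The ACM case. \emph{SIAM Journal on Computing}, 14(1):34--40.

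\bibitem[Weiss et~al.(2018)]{weiss2018}
Gail Weiss, Yoav Goldberg, and Eran Yahav. 2018. On the practical computational power of finite precision RNNs for language recognition. In \emph{Proceedings of ACL}. arXiv:1805.04908.

\end{thebibliography}

\appendix

\section{Saturation Lemma}

\begin{lemma}[Convergence] \label{lem:limit}
Fix an extended LSTM with parameters $\theta$ and an input string. As $N\to\infty$, every gate, cell, hidden unit, decoder unit and output computed with parameters $N\theta$ converges to its value in the saturated network.
\end{lemma}

\begin{proof}
We show by induction along the finite computation graph that each value differs from its saturated value by $O(e^{-\varepsilon N})$ for some $\varepsilon>0$. Sums, products and $g$ preserve this property.

Every other node has the form $\phi(Na(N))$, where $\phi\in\{\sigma,\tanh\}$ and $a(N)=\bar a+O(e^{-\varepsilon N})$, with $\bar a$ the saturated preactivation. If $\bar a\ne0$, then for large $N$ the number $a(N)$ has the sign of $\bar a$ and absolute value at least $|\bar a|/2$. The node is then within $O(e^{-N|\bar a|/2})$ of its saturated value. If $\bar a=0$, then $Na(N)=O(e^{-\varepsilon N/2})$. Since $\phi$ is Lipschitz, the node is within $O(e^{-\varepsilon N/2})$ of $\phi(0)$, which is its saturated value.
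\end{proof}

\section{Counter Lemmas}

A counter machine has \emph{period $D$} if its state records the step number modulo $D$ and, at steps not divisible by $D$, the function $\delta$ ignores $\bv z$ and all updates are $+0$. The next proof keeps a bounded part of each counter in the control, following \citet{fischer1968} and \citet{merrill2020}.

\begin{lemma}[Slow counters] \label{lem:slow}
For every counter program and every $D\ge1$, some counter machine of period $D$ accepts the same language. If the program has no resets, neither does the machine.
\end{lemma}

\begin{proof}
By keeping signs in the control and absolute values in the counters, we may assume that the program has nonnegative counters and uses only zero tests. Suppose it executes at most $r$ instructions per symbol, and let $K=rD+1$.

Divide the input into blocks of $D$ symbols. Between blocks, the machine represents each program counter as $c=Kp+\rho$. Here $p$ is a machine counter, $\rho$ is held in the control, and
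\begin{equation} \label{eq:offset}
0\le\rho<2K, \qquad p>0\implies\rho\ge K .
\end{equation}
Initially $p=\rho=0$.

Within a block, the control runs the program symbol by symbol with $\rho$ in place of $c$. A reset sets $\rho$ to $0$ and marks the counter. Every zero test is answered correctly. If $p=0$ or the counter is marked, then $c=\rho$. Otherwise $c\ge\rho\ge K-rD>0$. Also $\rho<3K$ throughout, so the control is finite.

In the last step of the block, after simulating that step's instructions, the machine treats each counter as follows.
\begin{itemize}
\item If it is marked, reset $p$ and remove the mark. In this case $\rho<K$.
\item Otherwise, if $\rho\ge2K$, increment $p$ and subtract $K$ from $\rho$.
\item Otherwise, if $\rho<K$ and $p>0$, decrement $p$ and add $K$ to $\rho$.
\end{itemize}
This restores $c=Kp+\rho$ and \eqref{eq:offset}. The control knows the program's state after every symbol, including in the middle of a block, and accepts accordingly.
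\end{proof}

\begin{lemma}[Nested sums] \label{lem:nested}
A nested sum of height $j$ can be implemented with a finite control and $3j-2$ counters, so that the number of instructions per operation or query is bounded in terms of $j$. Only $\opclear$ uses resets.
\end{lemma}

\begin{proof}
For $j=1$ a single counter suffices. Let $j\ge2$, and write
\[
y=v_1+\dots+v_{j-1},\qquad s=y+v_j .
\]

\emph{Representation.} We use three counters $B,Z,X$ and an \emph{inner} nested sum of height $j-1$. The first $j-2$ inner entries are kept equal to $v_1,\dots,v_{j-2}$, and the last is scratch space. Let $A$ be the total of the inner sum. We can query the sign of $A$, and we can add $\pm1$ to $A$ through the scratch entry. We therefore handle $A$ like a counter, except that we never reset it.

The control stores a sign $\lambda$, which is the answer to queries. It also stores a bit that assigns the names $\alpha,\beta$ to $A,B$ in one of the two possible ways. Let $W=|\alpha|+|X|$. Between operations we maintain four invariants:
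\begin{enumerate}
\item[(I1)] $\alpha+\beta=y$;
\item[(I2)] $\alpha+Z+X=s$;
\item[(I3)] if $\alpha\ne0$, then $Z=\beta$, $\sgn\alpha=\sgn y$, and $|\alpha|\le|y|$;
\item[(I4)] $W\le|s|$ and $\lambda=\sgn s$.
\end{enumerate}
They hold at the start, when everything is $0$.

A \emph{transfer} is the following routine. If $\alpha\ne0$, let $d'=\sgn\alpha$, subtract $d'$ from $\alpha$, and add $d'$ to both $\beta$ and $Z$. If instead $\alpha=0$ and $X\ne0$, let $d'=\sgn X$, subtract $d'$ from $X$, and add it to $Z$. If $\alpha=X=0$, do nothing. A transfer preserves (I1) and (I2), and it lowers $W$ by $1$ unless $W=0$.

\emph{The operation $\opadd(i,d)$.} If $i=j$, add $d$ to $X$. If $i<j$, add $d$ to both $\beta$ and $Z$. If $i<j-1$, also apply $\opadd(i,d)$ and $\opadd(j-1,-d)$ to the inner sum; this updates its entry $i$ and leaves $A$ unchanged. In all cases, then perform two transfers. Finally, if $\alpha=X=0$, set $\lambda=\sgn Z$.

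Invariants (I1) and (I2) are preserved. To check the others, let primes denote values after the operation.

Suppose $\alpha'\ne0$. Then both transfers acted on $\alpha$, so $Z'=\beta'$, $\sgn\alpha'=\sgn\alpha$, and $|\alpha'|=|\alpha|-2$. We had $|y|\ge|\alpha|\ge3$, and $y$ changed by at most $1$. Thus $y$ kept its sign and $|y'|\ge|\alpha|-1\geq|\alpha'|$. This proves (I3).

If $W'=0$, then $Z'=s'$ by (I2), and (I4) holds. If $W'>0$, then both transfers lowered $W$, while the addition raised it by at most $1$. Hence
\[
1\le W'\le W-1\le|s|-1\le|s'| .
\]
In particular $|s|\ge2$, so $s$ kept its sign and $\lambda$ is still correct. This proves (I4).

\emph{The operation $\opclear(j)$.} Reset $X$. If $\alpha=0$, also reset $Z$ and exchange the names $\alpha$ and $\beta$. Then set $\lambda=\sgn\alpha$.

Here $y$ is unchanged and $s'=y$. If $\alpha$ was nonzero, then $Z=\beta$ by (I3), so $\alpha+Z=y$ and (I2) holds. Invariants (I1) and (I3) are unaffected, and (I4) follows from (I3). If $\alpha$ was zero, then $\beta$ was $y$. Now $\alpha'=y$ and $\beta'=Z'=X'=0$, which satisfies all four invariants.

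\emph{The operation $\opclear(i)$ for $i<j$.} Apply $\opclear(i)$ to the inner sum, and reset $B$, $Z$ and $X$. Give $A$ the name $\alpha$, and set $\lambda=\sgn A$.

The inner clear erases the scratch entry along with the inner entries from $i$ on. Hence $\alpha'=v_1+\dots+v_{i-1}=y'=s'$ and $\beta'=Z'=X'=0$, which again satisfies all four invariants.

Each operation uses a bounded number of counter instructions and of inner operations and queries. The lemma follows by induction.
\end{proof}

That resets add power in real time is due to \citet{fischer1968}. We include a proof for completeness.

\begin{lemma}[Power of resets] \label{lem:reset}
The language $R=\{0^p1^m:p\ge m\ge1\}^*$ is in $\CL$ but not in $\CL_0$.
\end{lemma}

\begin{proof}
A counter program accepts $R$ by resetting its counter at the start of each run of zeros, counting up on $0$ and down on $1$. It rejects if the counter ever becomes negative or the input ends in $0$.

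Suppose a reset-free machine with $k$ counters accepts $R$. We show by induction on $j$ that, for every $T\geq0$, some $w\in R$ leaves at least $j$ counters above $T$. The case $j=k+1$ is then a contradiction.

The case $j=0$ is trivial. Assume the claim for $j$, fix $T$, and let $M=|Q|(T+1)^k+1$. Choose $w\in R$ that leaves a set $J$ of $j$ counters above $T+2M$. These counters stay above $T$ for the next $2M$ steps. If some string $w0^p1\in R$ with $1\le p\le M$ leaves a counter outside $J$ above $T$, we are done. Otherwise two values $p<p'\le M$ lead to the same state and the same counter values outside $J$. Since the counters in $J$ stay positive, $w0^p1^{p'}$ and $w0^{p'}1^{p'}$ also lead to the same state. This is impossible, because only the second string is in $R$.
\end{proof}

\section{LSTM Lemma} \label{app:lstm}

The construction below uses cells as counters in the manner of \citet{weiss2018}. It has one unit per transition, like the simulation of finite automata in \citet[Lemma~B.1]{merrill2019}.

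\begin{lemma}[Theorem~\ref{thm:lower} restated]
For either choice of $g$, every language in $\CL$ is accepted by a one-layer LSTM with parameters in $\{0,\pm1,\pm2\}$ whose saturated preactivations all exceed $1/2$ in absolute value.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slow}, take a machine of period $3$ for the language. By duplicating its start state, assume that $q_0$ is never re-entered. Let $q_t$, $\bv p(t)$ and $\bv z(t)$ be its state, counter values and positivity indicators after $t$ symbols, with $\bv p(t)=\bv z(t)=\bv 0$ for $t\le0$. Put $\kappa=g(1)$, so that $3/4<\kappa\le1$.

\emph{Units.} There is a \emph{control unit} for each triple $\tau=(q,a,\bv z)$, except that for $q=q_0$ we include only $\bv z=\bv 0$. For each counter $j$ there is a \emph{counter unit} $C_j$ and two \emph{flag units} $E_{j,0}$ and $E_{j,1}$.

In the preactivations at time $t$, write $h(U)$ for the output of unit $U$ at time $t-1$. Let $H[\varphi]$ be the sum of $h(\tau)$ over the control units $\tau$ satisfying a condition $\varphi$, and let $H$ be the sum over all control units. Let $\xi_a=\sum_{a'\ne a}[\bv x_t]_{a'}$, which is $0$ if $x_t=a$ and $1$ otherwise. The cell updates use the following preactivations:
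\[
\begin{array}{l|ccc}
 & f & i & \tilde c\\ \hline
\text{control and flag units} & 1 & 1-2H & 1\\
C_j & 1-2H[u_j(\tau)={\times0}] & -1+2H[u_j(\tau)=\pm1] & 1-2H[u_j(\tau)=-1]
\end{array}
\]
The output gates use these:
\[
\begin{array}{l|l}
 & o\\ \hline
C_j & 1\\
E_{j,0} & 1-2h(C_j)\\
E_{j,1} & -1+2h(C_j)\\
(q_0,a,\bv 0) & 1-2H-2\xi_a\\
(q,a,\bv z),\ q\ne q_0 & -1+2H[\delta(\tau)=q]-2\xi_a-2\sum_j h(E_{j,1-z_j})
\end{array}
\]

\emph{Invariant.} We claim that at every time $t\ge1$ the saturated network satisfies the following.
\begin{enumerate}
\item[(a)] Every control and flag unit has cell value $1$. Its output is $\kappa$ (\emph{active}) or $0$.
\item[(b)] The cell of $C_j$ equals $p_j(t-1)$.
\item[(c)] Of the two flags for $j$, exactly $E_{j,z_j(t-2)}$ is active.
\item[(d)] The only active control unit is $\tau_t=(q_{t-1},x_t,\bv z(t-3))$.
\end{enumerate}
The delay in (d) does no harm. If $3$ divides $t$, then $\bv z(t-3)=\bv z(t-1)$, and otherwise step $t$ ignores $\bv z$. In both cases $\delta(\tau_t)=q_t$, and $u(\tau_t)$ is the update that the machine makes at step $t$.

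At $t=1$ all previous outputs are $0$. The control and flag cells become $1$, and the counter cells stay at $0$. The active units are the flags $E_{j,0}$ and the control unit $(q_0,x_1,\bv 0)$, as claimed.

Assume the claim at time $t$, and consider time $t+1$. By (d), $H[\varphi]$ is $\kappa$ if $\tau_t$ satisfies $\varphi$, and $0$ otherwise. Since $1-2H=1-2\kappa<0$, the input gates of the control and flag units are closed, and their cells remain $1$. The gates of $C_j$ apply $u_j(\tau_t)$ to $p_j(t-1)$, which gives $p_j(t)$ and proves (b). The value $h(C_j)=g(p_j(t-1))$ is $0$ if $p_j(t-1)=0$ and at least $\kappa$ otherwise, which proves (c).

For (d), the units with state $q_0$ have output preactivation at most $1-2\kappa<0$. A unit $(q,a,\bv z)$ with $q\ne q_0$ has output preactivation $2\kappa-1>0$ if $q=q_t$, $a=x_{t+1}$ and $\bv z=\bv z(t-2)$. If any of these three conditions fails, its preactivation is at most $-1$. Since $q_t\ne q_0$, exactly $\tau_{t+1}$ is active. No output gate has a tie, so (a) holds as well.

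\emph{Acceptance.} The output unit has preactivation
\[
-1+2\sum_{\tau:\,\delta(\tau)\in F}[\bv h_n]_\tau \quad\text{if } q_0\notin F,
\qquad
1-2\sum_{\tau:\,\delta(\tau)\notin F}[\bv h_n]_\tau \quad\text{if } q_0\in F .
\]
This is positive exactly when $q_n\in F$, including when $n=0$. Every preactivation in the construction has absolute value at least $2\kappa-1>1/2$, so the network is admissible. By Lemma~\ref{lem:limit}, it accepts the language of the machine.
\end{proof}

\end{document}
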